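# The Optimal Error Exponent of Distributed Hypothesis Testing with Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study distributed hypothesis testing when the remote data pass through a differentially private mechanism, possibly with memory, before they are described to a receiver with side information. Without privacy, single-letter expressions for the optimal type-II exponent are available only for special hypotheses. At privacy level $L$, we determine the exponent in single-letter form for every pair of fully supported hypotheses on finite alphabets and every rate $R\ge L^2/8$ nats, and we prove the strong converse. Pure and approximate differential privacy are both solved, and their exponents differ. Memoryless mechanisms can be worse by an unbounded factor, even when the hypotheses have equal marginals. Next, we show that under a per-record mutual information constraint and with sufficient rate, Han's classical lower bound is the exact exponent. Finally, we find the exponent of interactive protocols in which both terminals require approximate differential privacy. A binary example and a Euclidean approximation illustrate the results.

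**Index Terms**—Hypothesis testing, differential privacy, side information, strong converse, interactive protocols.

## I. Introduction

In distributed hypothesis testing, a sensor observes $X^n$ and sends a message of rate $R$ to a decision center that observes $Y^n$. The center decides which of two joint distributions generated the data. One seeks the largest exponent of the type-II error probability when the type-I error probability is at most $\epsilon$.

Ahlswede and Csiszár [1] gave a multi-letter formula for this exponent and solved testing against independence. Han [2] and Shimokawa, Han and Amari [3] gave general lower bounds. Matching converses are known for special structures, such as testing against conditional independence [4] and against dependence [6]. The general upper bounds in [5], [6] do not meet the lower bounds for arbitrary hypotheses.

### A. Privacy Considerations

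Gilani, Belhadj Amor, Salehkalaibar and Tan [7] placed a privacy mechanism between the source and the transmitter, and bounded its mutual information. For general hypotheses they proved a lower bound, using a mechanism with memory. Their converse at positive rates concerns testing against independence with a memoryless mechanism. Related models appear in [8], [9].

Their work raises two questions. What is the optimal exponent for general hypotheses, and what does memory in the mechanism contribute? Under the constraint of [7], the first question contains the unsolved problem of [1]. We show that both questions have exact answers when privacy is required for each record, as in differential privacy [10]. The study of other privacy measures was proposed in [7].

The closest results on differentially private testing have no side information. Memoryless mechanisms are optimized in [11]. For a single trusted terminal, Canonne et al. [12] found the sample complexity up to constants, and Jacobsen et al. [13] found the exact divergence rate. Two-party differential privacy is studied in [14].

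### B. Description of the Approach

The observer in [7] performs a typicality test and signals when it fails. Such a test is not differentially private, because one record can change its outcome. We use a likelihood encoder [15] instead, and cap its weights by a second product function. The minimum of two functions obeying the privacy ratio bound obeys the same bound, so the cap costs no privacy. Likelihood encoders were used to compress locally private mechanisms in [16].

The converse replaces the coordinates of $X^n$ by those of $Y^n$ one at a time. This telescoping, and the functional $F_\infty$ below, are due to Wen and Gohari [5]. Without privacy, the resulting bound has the form of Han's exponent with a relaxed rate constraint; see [6, Theorem 5] and the concurrent work credited there. We observe that each step produces one likelihood function for each hypothesis, and that both inherit the privacy constraint. These are exactly the two functions used by our encoder. A Lindeberg-type smoothing argument (cf. [17]) then gives the strong converse.

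### C. Main Contributions

- The optimal exponent for general hypotheses is determined under pure and approximate differential privacy, with a strong converse (Theorem 1 in Section III).
- The value of memory is quantified for binary sources and at high privacy (Propositions 1 and 2).
- Han's exponent is shown to be optimal under a per-record mutual information constraint (Theorem 2 in Section IV-A).
- The optimal exponent of interactive, approximately private protocols is determined (Theorem 3 in Section IV-B).

### D. Notation

Alphabets are finite and logarithms are natural. We write $|P-Q|=\frac12\sum_x|P(x)-Q(x)|$ and $z^+=\max\{z,0\}$. The joint type of $(u^n,x^n)$ is $\mathrm{tp}(u^n,x^n)$. The sequence $X^n$ without its $i$-th entry is $X_{\sim i}$. Two sequences are *neighbors* if they differ in one entry.

Let $\mathcal K_L$ be the set of positive functions $g$ with $\max g\le e^L\min g$. Thus $\mathcal K_\infty$ contains all positive functions.

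### E. Organization

Section II defines the model. Section III treats differentially private mechanisms, and Section IV treats two further privacy constraints. Section V concludes. The longer proofs are in the appendices.

## II. System Model

The pair $(X^n,Y^n)$ is i.i.d. according to $P_{XY}$ under $\mathcal H=0$ and according to $Q_{XY}$ under $\mathcal H=1$. Throughout, we assume
$$P_X>0,\qquad P_Y>0,\qquad q_{\min}:=\min_{x,y}Q_{XY}(x,y)>0.$$
Probabilities and information quantities are evaluated under $\mathcal H=0$ unless stated otherwise.

As in [7], an *observer* applies a mechanism $P_{\hat X^n|X^n}$, whose output alphabet is chosen by the designer. A *transmitter* maps $\hat X^n$ to $M\in\{0,\dots,\lfloor e^{nR}\rfloor\}$. The value $R=\infty$ allows any finite message set. A *receiver* decides from $(M,Y^n)$, with type-I and type-II error probabilities $\alpha_n$ and $\beta_n$. There is no shared randomness.

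A channel $A$ on $\mathcal X^n$ is *$(L,\delta)$-private* if
$$A(\mathcal B|x^n)\le e^LA(\mathcal B|\tilde x^n)+\delta$$
for all output sets $\mathcal B$ and all neighbors $x^n,\tilde x^n$. We consider three constraints on the mechanism.

- **(P)** It is $(L,0)$-private.
- **(A)** It is $(L,\delta_n)$-private, for a given positive sequence with $\delta_n\to0$ and $\log(1/\delta_n)=o(n)$.
- **(I)** It satisfies $\limsup_n\frac1n\sum_{i=1}^nI(X_i;\hat X^n|X_{\sim i})\le L$.

**Definition 1.** Let $0<\epsilon<1$, $0<R\le\infty$ and $0<L<\infty$. An exponent $\theta$ is achievable if a sequence of schemes obeys the privacy constraint and
$$\limsup_n\alpha_n\le\epsilon,\qquad \liminf_n\frac1n\log\frac1{\beta_n}\ge\theta .$$
The suprema of achievable exponents under the three constraints are $\theta^{\rm P}_\epsilon(R,L)$, $\theta^{\rm A}_\epsilon(R,L)$ and $\theta^{\rm I}_\epsilon(R,L)$.

Each constraint is preserved by post-processing, and the observer may output the message itself. It therefore suffices to impose the constraint on the overall channel $A(m|x^n)$.

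## III. General Hypothesis Testing with a Differentially Private Mechanism

### A. Optimal Error Exponent

Let $\mathcal W_L$ be the set of $(L,0)$-private channels $W=P_{U|X}$ on one record. Given any channel $W$, let $P_{UXY}=WP_{XY}$. For $0<K\le\infty$, define
$$E_K(W)=\min_{\tilde P_{UXY}:\,\tilde P_{UY}=P_{UY}}\Big\{D(\tilde P_{UXY}\|P_UQ_{XY})+K|\tilde P_{UX}-P_{UX}|\Big\}-I(U;X).\tag{1}$$
For $K=\infty$, the penalty imposes $\tilde P_{UX}=P_{UX}$, and (1) becomes Han's functional
$$E_\infty(W)=\min_{\tilde P_{UX}=P_{UX},\ \tilde P_{UY}=P_{UY}}D(\tilde P_{UXY}\|WQ_{XY}).\tag{2}$$

**Theorem 1.** *Let $R\ge R_0:=\min\{L^2/8,H(X)\}$. For every $\epsilon\in(0,1)$,*
$$\theta^{\rm P}_\epsilon(R,L)=\max_{W\in\mathcal W_L}E_L(W),\qquad \theta^{\rm A}_\epsilon(R,L)=\max_{W\in\mathcal W_L}E_\infty(W).\tag{3}$$
*More generally, let $K=L$ under (P) and $K=\infty$ under (A). At every rate $R>0$, the optimal exponent $\theta$ satisfies*
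$$\max_{W\in\mathcal W_L:\ I(U;X)\le R}E_K(W)\ \le\ \theta\ \le\max_{W\in\mathcal W_L:\ I(U;X|Y)\le R}E_K(W).\tag{4}$$
*It suffices to take $|\mathcal U|\le|\mathcal X|+2$.*

*Proof:* Section III-B describes the scheme. Appendix B contains its analysis and the converse. ∎

The proof uses a dual form of (1). For functions on $\mathcal X$, write
$$\langle\lambda,g\rangle=\sum_xP_X(x)\lambda(x)g(x),$$
$$Pg(y)=\sum_xP_{XY}(x,y)g(x),\qquad Qh(y)=\sum_xQ_{XY}(x,y)h(x).$$
Let $\Sigma=\{g\ge0:\langle1,g\rangle=1\}$. Specifying a channel $W$ is equivalent to specifying weights $P_U(u)>0$ and functions
$$g_u=W(u|\cdot)/P_U(u)\in\Sigma\quad\text{with}\quad\sum_uP_U(u)g_u\equiv1 .$$
We have $W\in\mathcal W_L$ if and only if every $g_u$ is in $\mathcal K_L$. For $g\in\Sigma$ and $h>0$, put
$$\phi(g,h)=\sum_yPg(y)\log\frac{Pg(y)}{Qh(y)}-\sum_xP_X(x)g(x)\log\frac{g(x)}{h(x)},\tag{5}$$
and let $F_K(g)=\sup_{h\in\mathcal K_K}\phi(g,h)$. Rescaling $h$ does not change $\phi$.

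**Lemma 1.** *For $0<K\le\infty$, the function $F_K$ is continuous on $\Sigma$, and $E_K(W)=\sum_uP_U(u)F_K(g_u)$.*

*Proof:* See Appendix A. ∎

### B. Coding Scheme

Fix $W$ with all $g_u>0$, and a finite $R'$ with $I(U;X)<R'\le R$. Also fix positive functions $h_u$ and a slope $\sigma\in(0,1]$. Define
$$\ell_1(u,x)=\log g_u(x),\qquad \ell_2(u,x)=\log\frac{g_u(x)}{h_u(x)},\qquad \ell_3(u,y)=\log\frac{Pg_u(y)}{Qh_u(y)} .$$
Let $\bar\ell_k$ be the mean of $\ell_k$ under $P_{UXY}$. Then $\bar\ell_1=I(U;X)$ and
$$J:=\bar\ell_3-\bar\ell_2=\sum_uP_U(u)\phi(g_u,h_u).$$
For sequences, let $Z_k$ be the sum of $\ell_k$ over the $n$ coordinates minus $n\bar\ell_k$. Set $T=n^{2/3}$, $\gamma=n^{-1/6}$, and
$$w(z)=\frac1T\int_T^{2T}\min\{1,e^{\tau-z}\}\,d\tau .$$
The function $w$ equals $1$ for $z\le T$, is at most $\min\{1,e^{2T-z}\}$, and is $(1/T)$-Lipschitz. With $g_{u^n}(x^n)=\prod_ig_{u_i}(x_i)$, and similarly for $h$, define
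$$S(u^n,x^n)=g_{u^n}(x^n)\,w\big(\max\{Z_1,\sigma Z_2\}\big).\tag{6}$$

*Codebook Generation:* Draw $N=\lfloor e^{nR'}\rfloor$ codewords $u^n(1),\dots,u^n(N)$ independently from $P_U^n$. One good realization is fixed and made public.

*Observer:* It outputs $m\in\{1,\dots,N\}$ with probability
$$A(m|x^n)=\frac{1-\gamma}{N}\,S(u^n(m),x^n),\tag{7}$$
and outputs $0$ with the remaining probability. Under (A) only, it then replaces $m\ne0$ by $0$ if $\sigma Z_2(u^n(m),x^n)>2T+T'$, where $T'=\log\frac{2(1+e^L)}{\delta_n}$.

*Transmitter:* It forwards the index.

*Receiver:* It declares $\hat{\mathcal H}=0$ exactly when $m\ne0$ and $Z_3(u^n(m),y^n)\ge-T$.

### C. Discussion

Under (P), the level $L$ appears twice in (3). It constrains the test channel, and it is the price per record at which the alternative can violate Han's condition $\tilde P_{UX}=P_{UX}$. The privacy budget is not divided between these two uses. Under (A), the price is infinite, whatever the particular sequence $\delta_n$.

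For comparison, Stein's lemma shows that the best memoryless $(L,0)$-private mechanism attains, at unlimited rate,
$$\theta^{\rm ml}(L)=\max_{W\in\mathcal W_L}\sum_uP_U(u)\phi(g_u,g_u).\tag{8}$$
The entire gain from memory is thus the freedom to choose $h_u\ne g_u$.

**Corollary 1.**

1. *If $Y$ is constant, then for all $R>0$,*
$$\theta^{\rm P}_\epsilon(R,L)=\min_{\tilde P_X}\big\{D(\tilde P_X\|Q_X)+L|\tilde P_X-P_X|\big\}.$$
2. *If $Q_{XY}=P_XP_Y$ and $R\ge R_0$, then $\theta^{\rm P}_\epsilon=\theta^{\rm A}_\epsilon=\theta^{\rm ml}=\max_{W\in\mathcal W_L}I(U;Y)$.*
3. *If $P_{XY}=P_XP_Y$, the bounds in (4) coincide at every rate.*

*Proof:* In case 1, normalize $\sum_xQ_X(x)h(x)=1$. Then $\phi$ is jointly concave, so $F_L$ is concave and a constant $U$ is optimal. In case 2, normalize $h\in\Sigma$. Then $\phi(g,h)=D(Pg\|P_Y)-D(P_Xg\|P_Xh)$, which is maximized by $h=g$. In case 3, $I(U;X|Y)=I(U;X)$. ∎

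The expression in case 1 is the divergence rate found in [13, Theorem 2.1].

### D. Binary Example

Let $X$ and $Y$ be uniform on $\{-1,1\}$, with $\mathbb E[XY]=\rho_j$ under $\mathcal H=j$. Assume $|\rho_j|<1$ and $\rho_0\ne\rho_1$. Let $d(a\|b)$ be the divergence between the laws on $\{-1,1\}$ with means $a$ and $b$, and put $t=\tanh(L/2)$.

**Proposition 1.** *For $R\ge R_0$,*
$$\theta^{\rm P}_\epsilon(R,L)=\max_{|a|\le t,\ |b|\le t}\big\{d(\rho_0a\|\rho_1b)-d(a\|b)\big\}.\tag{9}$$
*The same expression with a supremum over $|b|<1$ gives $\theta^{\rm A}_\epsilon$. Moreover, $\theta^{\rm ml}=d(\rho_0t\|\rho_1t)$, and $\theta^{\rm ml}=\theta^{\rm P}_\epsilon$ if and only if $\rho_0\rho_1\le0$. If $\rho_0\rho_1\le0$ and $\rho_1\ne0$, then $\theta^{\rm A}_\epsilon>\theta^{\rm P}_\epsilon$.*

*Proof:* Write $g(x)=1+ax$ and $h(x)=1+bx$. Then $g\in\mathcal K_L$ means $|a|\le t$, and $\phi$ is the objective in (9). It is unchanged by $(a,b)\mapsto(-a,-b)$, so an equal mixture of two opposite points attains its maximum. In (8), the objective $d(\rho_0a\|\rho_1a)$ is even and convex, and is maximized at $a=t$.

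At $a=b=t$,
$$\partial_a\phi=\rho_0\big(\operatorname{artanh}(\rho_0t)-\operatorname{artanh}(\rho_1t)\big),\qquad \partial_b\phi=\frac{\rho_1(\rho_1-\rho_0)t}{1-\rho_1^2t^2}.$$
If $\rho_0\rho_1>0$, one derivative is negative, so memory strictly helps.

Suppose $\rho_0\rho_1\le0$. We have $\phi\le d(\rho_0a\|\rho_1b)$, and this convex function is maximized at a corner. The corner $(t,t)$ is best because $d(x\|y)-d(x\|-y)=-2x\operatorname{artanh}y$. If also $\rho_1\ne0$, then $\partial_b\phi>0$, and taking $b$ slightly above $t$ proves the last claim. ∎

### E. Euclidean Approximation

Define $\mathbf T_Pa(y)=\mathbb E_P[a(X)|Y=y]$, and similarly $\mathbf T_Q$. Let $\hat Q_X=\sum_yP_Y(y)Q_{X|Y}(\cdot|y)$. Let $\mathcal D$ be the set of functions $a$ with $\langle1,a\rangle=0$ and $\max a-\min a\le1$. Norms below are in $L^2(P_Y)$ or $L^2(P_X)$.

**Proposition 2.** *Fix $R>0$ and let $L\to0$. Then*
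$$\theta^{\rm P}_\epsilon=D(P_Y\|Q_Y)+L\,|P_X-\hat Q_X|+O(L^2),\qquad \theta^{\rm ml}=D(P_Y\|Q_Y)+O(L^2).$$
*If $P_X=Q_X$ and $P_Y=Q_Y$, then*
$$\theta^{\rm P}_\epsilon=\frac{L^2}2\max_{a,b\in\mathcal D}\big\{\|\mathbf T_Pa-\mathbf T_Qb\|^2-\|a-b\|^2\big\}+O(L^3).\tag{10}$$

*Proof:* For small $L$, (3) applies. Write $g=1+La$ and $h=1+Lb$, both in $\Sigma\cap\mathcal K_L$. The feasible set for each of $a,b$ lies between $(1-O(L))\mathcal D$ and $(1+O(L))\mathcal D$. Expanding (5) gives, uniformly,
$$\phi=\sum_yPg(y)\log\frac{P_Y(y)}{Q_Y(y)}+L\big(\mathbb E_{P_X}b-\mathbb E_{\hat Q_X}b\big)+\frac{L^2}2\big(\|\mathbf T_Pa-\mathbf T_Qb\|^2-\|a-b\|^2\big)+O(L^3).$$
The first term averages over $u$ to $D(P_Y\|Q_Y)$. The second has maximum $L|P_X-\hat Q_X|$ on $\mathcal D$, but averages to zero if $b_u=a_u$. For equal marginals both terms vanish, and an equal mixture of $\pm(a,b)$ attains (10). ∎

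**Example 1.** In the binary example with $\rho_0\rho_1>0$, the maximum in (10) is one quarter of the maximum of $(\rho_0a-\rho_1b)^2-(a-b)^2$ on $[-1,1]^2$. By homogeneity it suffices to check $a=1$ and $b=1$. This yields
$$\theta^{\rm P}_\epsilon=\frac{L^2}8\cdot\frac{(\rho_0-\rho_1)^2}{1-\min\{\rho_0^2,\rho_1^2\}}+O(L^3),\qquad \theta^{\rm ml}=\frac{L^2}8(\rho_0-\rho_1)^2+O(L^3).$$
The limiting ratio is unbounded as the correlations approach one.

## IV. General Hypothesis Testing with Other Privacy Constraints

### A. Per-Record Mutual Information

Constraint (I) is an average-case form of the notion of Cuff and Yu [18]. For a memoryless mechanism it reads $I(X;\hat X)\le L$, exactly as in [7]. Han's exponent is
$$E_{\rm H}(r)=\max_{W:\ I(U;X)\le r}E_\infty(W).$$

**Theorem 2.** *Let $L_\epsilon=L/(1-\epsilon)$. Then*
$$E_{\rm H}(\min\{R,L_\epsilon\})\le\theta^{\rm I}_\epsilon(R,L)\le E_{\rm H}(L_\epsilon).$$
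*In particular, $\theta^{\rm I}_\epsilon(R,L)=E_{\rm H}(L_\epsilon)$ whenever $R\ge L_\epsilon$.*

*Proof:* See Appendix C. ∎

**Remark 1.** Binning can improve on Han's exponent under a rate constraint [3]. Theorem 2 shows that no scheme improves on it when the limited resource is the leakage about individual records.

### B. Interactive Testing with Two Private Terminals

Suppose now that the terminals holding $X^n$ and $Y^n$ exchange randomized messages. The protocol is finite for each $n$, with no limit on its rate or number of rounds. The decision is a function of the transcript $M$.

For each fixed $y^n$, the channel from $x^n$ to $M$ must be $(L_1,\delta_n)$-private. For each fixed $x^n$, the channel from $y^n$ to $M$ must be $(L_2,\delta_n)$-private. Here $0<L_1,L_2<\infty$ and $\delta_n$ is as in (A). Let $\theta^{\rm int}(L_1,L_2)$ be the optimal exponent subject to $\alpha_n\to0$.

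Let $\mathcal W_{L_1,L_2}$ be the set of transcript channels $W=P_{U|XY}$ of such protocols with $n=1$ and $\delta=0$. Definition (2) applies to these channels unchanged.

**Theorem 3.**
$$\theta^{\rm int}(L_1,L_2)=\sup_{W\in\mathcal W_{L_1,L_2}}E_\infty(W).$$

*Proof:* See Appendix D. ∎

The proof shows that it is asymptotically optimal to process the records separately, and then let each terminal send one bit that depends on its whole block.

## V. Summary and Discussion

We determined the optimal exponent of differentially private distributed testing for general hypotheses and arbitrary mechanisms, at all rates $R\ge R_0$. The optimal mechanism is a capped likelihood encoder. The same approach gives exact exponents under per-record mutual information and for interactive, approximately private protocols.

Several questions remain. For $R<R_0$, the bounds in (4) need not coincide. Theorem 3 assumes a vanishing type-I error and does not bound the number of rounds in its one-record protocols. We also do not know its counterpart when both terminals require pure differential privacy.

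## Appendix A: Proof of Lemma 1

The minimization in (1) separates over $u$. With $g=g_u$, the term for $u$ is
$$\min_{\pi_{XY}:\,\pi_Y=Pg}\big\{D(\pi\|Q_{XY})+K|\pi_X-P_Xg|\big\}-D(P_Xg\|P_X).\tag{11}$$
Let $K<\infty$. The penalty is the maximum of $\langle v,g\rangle-\mathbb E_\pi v(X)$ over $v\in[0,K]^{\mathcal X}$. The objective is convex in $\pi$ and linear in $v$, so the minimax theorem applies. Moreover,
$$\min_{\pi:\,\pi_Y=Pg}\big\{D(\pi\|Q_{XY})-\mathbb E_\pi v(X)\big\}=\sum_yPg(y)\log\frac{Pg(y)}{Qe^v(y)},$$
with minimizer $\pi(x|y)\propto Q_{XY}(x,y)e^{v(x)}$. Hence (11) equals $\max_v\phi(g,e^v)=F_K(g)$. This is continuous in $g$ by compactness.

As $K\to\infty$, the minimizers in (11) satisfy $|\pi_X-P_Xg|=O(1/K)$. By compactness, (11) increases to its value at $K=\infty$. Also $F_K\uparrow F_\infty$, which proves the identity for $K=\infty$.

Finally, let $h\ge0$ with $\max h=1$, and let $h^\tau=\max\{h,\tau\}$ for $0<\tau\le1$. Since $Qh\ge q_{\min}$,
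$$0\le\log Qh^\tau(y)-\log Qh(y)\le\tau/q_{\min}.\tag{12}$$
Taking $\tau=e^{-K}$ gives $F_K\le F_\infty\le F_K+e^{-K}/q_{\min}$. Thus $F_\infty$ is a uniform limit of continuous functions. ∎

## Appendix B: Proof of Theorem 1

Define
$$c(g)=D(P_Xg\|P_X),\qquad r(g)=c(g)-D(Pg\|P_Y).$$
Their averages over $u$ are $I(U;X)$ and $I(U;X|Y)$. Lemma 1 and Carathéodory's theorem give the cardinality bound and show that the maxima are attained.

For $g\in\Sigma\cap\mathcal K_L$, let $k(s)=\log\langle1,g^s\rangle$. Then $k''(s)$ is a variance of $\log g$, so it is at most $L^2/4$. Therefore $c(g)=\int_0^1sk''(s)\,ds\le L^2/8$. Every $W\in\mathcal W_L$ thus has $I(U;X|Y)\le I(U;X)\le R_0$, and (3) follows from (4). We now prove (4).

### Achievability

*Choice of Parameters:* Take $W$ feasible on the left of (4). Choose $h_u\in\mathcal K_K$ so that $J$ is arbitrarily close to $E_K(W)$. Replace each $g_u$ by $(1-t)g_u+t$, with $t>0$ small. This changes $J$ arbitrarily little, puts $g_u$ in the interior of $\mathcal K_L$, and gives $I(U;X)<R$ by convexity.

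Take $\sigma=1$ under (P) and a sufficiently small $\sigma$ under (A). In both cases,
$$g_u\in\mathcal K_L,\qquad g_u^{1-\sigma}h_u^\sigma\in\mathcal K_L.\tag{13}$$
Equation (6) can be rewritten as
$$S=\frac1T\int_T^{2T}\min\Big\{g_{u^n},\ e^{\tau+n\bar\ell_1},\ e^{\tau+\sigma n\bar\ell_2}g_{u^n}^{1-\sigma}h_{u^n}^{\sigma}\Big\}\,d\tau .\tag{14}$$
In particular, $S\le B:=e^{n\bar\ell_1+2T}$.

*Good Codebooks:* The mean of $S$ over a random codeword is
$$s(x^n)=\sum_{u^n}W^n(u^n|x^n)\,w\big(\max\{Z_1,\sigma Z_2\}\big)\le1.$$
For neighboring inputs, couple the outputs of $W^n$ so that they agree in all other coordinates. The argument of $w$ then changes by $O(1)$, so
$$|s(x^n)-s(\tilde x^n)|=O(1/T).\tag{15}$$
Let $\eta=(R'-\bar\ell_1)/4$. The variance of $S$ is at most $B$. Bernstein's inequality gives
$$\Pr\Big[\Big|\frac1N\sum_mS(U^n(m),x^n)-s(x^n)\Big|>e^{-n\eta}\Big]\le2\exp\Big(-\frac{Ne^{-2n\eta}}{3B}\Big).$$
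Under (A), the same bound applies to $S\cdot\mathbb 1\{\sigma Z_2>2T+T'\}$, whose mean is at most $e^{-T'}$.

Call a codebook *good* if these deviations are at most $e^{-n\eta}$ for every $x^n$. By the union bound, bad codebooks have doubly exponentially small probability. For a good codebook and large $n$, we have $A(0|x^n)\ge\gamma/2$. Hence (7) defines a channel.

*Privacy Analysis:* By (13), each of the three functions in (14) changes by a factor of at most $e^L$ between neighbors. Minima and averages preserve this property. This handles every $m\ne0$. For $m=0$, (15) gives
$$\frac{A(0|x^n)}{A(0|\tilde x^n)}\le1+\frac{O(1/T)+2e^{-n\eta}}{\gamma/2}\to1 .$$
So (7) is $(L,0)$-private for large $n$.

Under (A), the final replacement moves probability at most $e^{-T'}+e^{-n\eta}$ for each input. For large $n$ this is at most $\delta_n/(1+e^L)$. The resulting channel is therefore $(L,\delta_n)$-private.

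*Error Probability Analysis:* Let $\mathcal T$ be the set of $(u^n,x^n,y^n)$ with $|Z_k|\le T/2$ for $k=1,2,3$. On $\mathcal T$ we have $S=g_{u^n}$, no replacement occurs, and the receiver accepts. Define
$$\Pi=\frac{1-\gamma}N\sum_m\ \sum_{(x^n,y^n):\,(u^n(m),x^n,y^n)\in\mathcal T}P^n_{XY}(x^n,y^n)\,S(u^n(m),x^n).$$
Its mean over codebooks is $(1-\gamma)P^n_{UXY}(\mathcal T)$, which tends to $1$ by Chebyshev's inequality. Since $\Pi\le B$ always, bad codebooks contribute $o(1)$ to this mean. Some good codebook therefore satisfies
$$\Pi=\Pr\big[M\ne0,\ (u^n(M),X^n,Y^n)\in\mathcal T\big]\to1.\tag{16}$$
Fix this codebook. Then $\alpha_n\to0$.

For $m\ne0$, the final channel satisfies
$$A(m|x^n)\le N^{-1}e^{n\bar\ell_2+\Delta}\,h_{u^n(m)}(x^n).$$
When $\sigma=1$, this follows from (14) with $\Delta=2T$. Under (A), it follows from $S\le g_{u^n}$ and the replacement rule, with $\Delta=(2T+T')/\sigma$. In both cases $\Delta=o(n)$.

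Acceptance implies $\prod_iQh_{u_i}(y_i)\le e^{-n\bar\ell_3+T}\prod_iPg_{u_i}(y_i)$. Each $Pg_u$ is a pmf. Summing over $x^n$, the accepted $y^n$, and $m$ yields
$$\beta_n\le e^{-nJ+\Delta+T}.$$
This proves the lower bound in (4).

### Converse

We need two lemmas. The first is a standard statement about Lagrange multipliers.

**Lemma 2.** *Let $\mathcal S$ be $\Sigma$ or $\Sigma\cap\mathcal K_L$, let $f$ be $c$ or $r$, and let $0<R\le\infty$. Let $\Theta$ be the maximum of $\sum_uP_U(u)F_K(g_u)$ over channels with $g_u\in\mathcal S$ and $\sum_uP_U(u)f(g_u)\le R$. There exist $\kappa\ge0$ and $\lambda:\mathcal X\to\mathbb R$ such that*
$$F_K(g)\le\kappa f(g)+\langle\lambda,g\rangle\quad(g\in\mathcal S),\qquad \kappa R+\mathbb E\lambda(X)=\Theta .$$
*For $R=\infty$, we take $\kappa=0$ and $\kappa R=0$.*

*Proof:* Let $\Theta(b,s)$ be the same maximum with $\sum_uP_U(u)g_u=b$ and budget $s$. This function is concave, bounded above, and nondecreasing in $s$. It is finite in a neighborhood of $(1,R)$ in $\Sigma\times\mathbb R$, since $f$ is continuous and $f(1)=0$.

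It therefore has a supporting affine function $\kappa s+\langle\lambda,b\rangle$ at $(1,R)$, with $\kappa\ge0$. The constant term is absorbed in $\lambda$, because $\langle1,b\rangle=1$. Now use $F_K(g)\le\Theta(g,f(g))$. For $R=\infty$, omit the variable $s$. ∎

For any channel $A(m|x^n)$, define
$$U_i=(M,Y^{i-1},X_{i+1}^n),\qquad g_i(x)=\frac{\Pr[X_i=x|U_i]}{P_X(x)},\qquad \Lambda=\log\frac{P_{MY^n}(M,Y^n)}{Q_{MY^n}(M,Y^n)} .$$

**Lemma 3.** *Suppose that $K=\infty$, or that $A$ is $(K,0)$-private. Fix $\kappa\ge0$ and $\lambda$, and let*
$$\Gamma(g)=F_K(g)-\kappa r(g)-\langle\lambda,g\rangle .$$
*Let $\psi\in C^2(\mathbb R)$ satisfy $0\le\psi'\le c_1$ and $|\psi''|\le c_2$. Then, uniformly in $A$,*
$$\mathbb E\,\psi\Big(\frac{\Lambda+\kappa\log P_{M|Y^n}(M|Y^n)}n\Big)\le\mathbb E\,\psi\Big(\frac1n\sum_i\lambda(X_i)\Big)+\frac{c_1}n\sum_i\mathbb E\big[\Gamma(g_i)^+\big]+O\Big(\frac{\log^2n}n\Big).$$

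*Proof:* For $0\le i\le n$, let
$$p_i(m|y^i,x_{i+1}^n)=\sum_{x^i}A(m|x^n)\prod_{j\le i}P_{X|Y}(x_j|y_j).$$
Define $q_i$ in the same way with $Q_{X|Y}$. Evaluated at $(M,Y^i,X_{i+1}^n)$, both are almost surely positive. Put
$$G_i=(1+\kappa)\log p_i-\log q_i+\sum_{j\le i}\log\frac{P_Y(Y_j)}{Q_Y(Y_j)}+\sum_{j>i}\lambda(X_j).$$
Since $p_0=q_0=A(M|X^n)\le1$,
$$G_0\le\sum_j\lambda(X_j),\qquad G_n=\Lambda+\kappa\log P_{M|Y^n}(M|Y^n).\tag{17}$$

Condition on $U_i$ and write $g=g_i$. The pair $(X_i,Y_i)$ then has law $P_{XY}(x,y)g(x)$. As functions of $x_i$, we can write $p_{i-1}=C\,g(x_i)$ and $q_{i-1}=C'h(x_i)$, where $\max h=1$ and $C,C',h$ depend only on $U_i$. By the definitions of $p_i$ and $q_i$,
$$p_i=C\,\frac{Pg(Y_i)}{P_Y(Y_i)},\qquad q_i=C'\,\frac{Qh(Y_i)}{Q_Y(Y_i)} .$$
If $A$ is $(K,0)$-private, then $h\in\mathcal K_K$, because the weights defining $q_{i-1}$ do not depend on $x_i$. So in either case $h^\tau\in\mathcal K_K$, where we take $\tau=1/n$.

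It follows that there is a function $C_i$ of $U_i$ with $G_i=C_i+\zeta_i$ and $G_{i-1}\ge C_i+\xi_i$, where
$$\zeta_i=\log\frac{Pg(Y_i)}{Qh(Y_i)}+\kappa\log\frac{Pg(Y_i)}{P_Y(Y_i)},$$
$$\xi_i=\log\frac{g(X_i)}{h^\tau(X_i)}+\kappa\log g(X_i)+\lambda(X_i).$$
By (5) and (12),
$$\mathbb E[\zeta_i-\xi_i|U_i]\le\phi(g,h^\tau)-\kappa r(g)-\langle\lambda,g\rangle+\frac1{nq_{\min}}\le\Gamma(g)+\frac1{nq_{\min}}.\tag{18}$$
Also $\mathbb E[\zeta_i^2+\xi_i^2|U_i]=O(\log^2n)$. This uses $q_{\min}\le Qh\le1$, the bounds $1/n\le h^\tau\le1$, and the boundedness of $z\log^2z$ on bounded intervals.

Monotonicity of $\psi$ and Taylor expansion about $C_i/n$ give
$$\psi\Big(\frac{G_i}n\Big)-\psi\Big(\frac{G_{i-1}}n\Big)\le\psi'\Big(\frac{C_i}n\Big)\frac{\zeta_i-\xi_i}n+\frac{c_2(\zeta_i^2+\xi_i^2)}{2n^2}.$$
The factor $\psi'(C_i/n)$ is a function of $U_i$ with values in $[0,c_1]$. Take expectations using (18), sum over $i$, and apply (17). ∎

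We now finish the converse. Let $\Theta$ be the right side of (4). Obtain $\kappa$ and $\lambda$ from Lemma 2 with $\mathcal S=\Sigma\cap\mathcal K_L$ and $f=r$. Then $\Gamma\le0$ on $\mathcal S$.

The continuous function
$$\nu(g)=\sum_{x,x'}\big(g(x)-e^Lg(x')\big)^+$$
has zero set $\mathcal S$ in $\Sigma$. By compactness, for each $\eta>0$ there is $C_\eta$ such that $\Gamma^+\le\eta+C_\eta\nu$ on $\Sigma$.

The channel from $X_i$ to $U_i$ can be simulated by drawing the other records independently and applying $A$. It is therefore $(L,\delta_n)$-private, with $\delta_n=0$ under (P). Hence
$$\mathbb E\,\nu(g_i)=\sum_{x,x'}\sum_u\big(P_{U_i|X_i}(u|x)-e^LP_{U_i|X_i}(u|x')\big)^+\le|\mathcal X|^2\delta_n .$$
Thus $\frac1n\sum_i\mathbb E[\Gamma(g_i)^+]\to0$.

Apply Lemma 3 with a smooth nondecreasing $\psi$ that is $0$ below $\mathbb E\lambda+\eta$ and $1$ above $\mathbb E\lambda+2\eta$. The law of large numbers gives
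$$\Pr\big[\Lambda+\kappa\log P_{M|Y^n}(M|Y^n)\ge n(\mathbb E\lambda+2\eta)\big]\to0.$$
For finite $R$, counting messages gives $\Pr[P_{M|Y^n}(M|Y^n)<e^{-n(R+\eta)}]\le2e^{-n\eta}$. For $R=\infty$ we have $\kappa=0$. In both cases, with $\Theta'=\Theta+(2+\kappa)\eta$, we obtain $\Pr[\Lambda>n\Theta']\to0$. Every test therefore satisfies
$$\beta_n\ge e^{-n\Theta'}\big(1-\alpha_n-\Pr[\Lambda>n\Theta']\big)\ge e^{-n\Theta'}\big(1-\epsilon-o(1)\big).$$
Letting $\eta\to0$ completes the proof. ∎

## Appendix C: Proof of Theorem 2

*Achievability:* As in Appendix B, choose positive $g_u,h_u$ with $I(U;X)<\min\{R,L_\epsilon\}$ and with $J$ arbitrarily close to $E_{\rm H}(\min\{R,L_\epsilon\})$. Use (7) with $\sigma=1$. Condition (13) holds with some finite $L'$ in place of $L$. The scheme is thus $(L',0)$-private, satisfies (16), and attains the exponent $J$. We have
$$I(X_i;M|X_{\sim i})=\mathbb E\log\frac{A(M|X^n)}{\sum_xP_X(x)A(M|X^{i-1},x,X_{i+1}^n)},$$
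and the logarithm is always at most $L'$.

On the event in (16), for large $n$, the factor $w$ equals $1$ at $X^n$ and at all its neighbors. The $i$-th logarithm then equals $\log g_{u_i(M)}(X_i)$, and their sum is at most $nI(U;X)+T/2$. The average leakage is therefore at most $I(U;X)+o(1)$.

Now replace the message by $0$ with probability $\epsilon$, independently of the data. Then $\alpha_n\to\epsilon$, and $\beta_n$ does not increase. By convexity of mutual information in the channel, the limiting leakage is at most $(1-\epsilon)I(U;X)\le L$.

*Converse:* Lemma 2 with $\mathcal S=\Sigma$, $f=c$ and budget $L_\epsilon$ gives $\kappa'\ge0$ and $\lambda$ such that
$$F_\infty(g)-\langle\lambda,g\rangle\le\kappa'c(g),\qquad \kappa'L_\epsilon+\mathbb E\lambda=E_{\rm H}(L_\epsilon).$$
By data processing and independence of the records,
$$\mathbb E\,c(g_i)=I(X_i;U_i)\le I(X_i;M,X_{\sim i})=I(X_i;M|X_{\sim i}).$$
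Apply Lemma 3 with $K=\infty$, $\kappa=0$ and $\psi(z)=\eta\log\big(1+e^{(z-\mathbb E\lambda)/\eta}\big)$. Here $c_1=1$ and $0\le\psi(z)-(z-\mathbb E\lambda)^+\le\eta$. Letting $n\to\infty$ and then $\eta\to0$ yields
$$\limsup_n\mathbb E\big[(\Lambda/n-\mathbb E\lambda)^+\big]\le\kappa'L.$$
If $\theta$ is achievable and $\theta'<\theta$, then
$$\Pr[\Lambda\ge n\theta']\ge1-\alpha_n-e^{n\theta'}\beta_n\ge1-\epsilon-o(1).$$
Hence $(1-\epsilon)(\theta-\mathbb E\lambda)\le\kappa'L$, which is $\theta\le E_{\rm H}(L_\epsilon)$. ∎

## Appendix D: Proof of Theorem 3

A protocol is a finite tree whose leaves are the transcripts. The probability of reaching a node $v$ factors as $a_v(x)b_v(y)$, where $x$ and $y$ are the two inputs.

For a pmf $\mu\ll P_{XY}$, define
$$\Phi(\mu)=\min_{\pi:\ \pi_X=\mu_X,\ \pi_Y=\mu_Y}D(\pi\|Q_{XY})-D(\mu\|P_{XY}).$$
Nearby pairs of marginals have nearby sets of couplings, and $Q_{XY}>0$. So $\Phi$ is bounded and uniformly continuous. By the factorization, the mean of $\log W(u|X,Y)$ depends only on the two marginals. Consequently,
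$$E_\infty(W)=\sum_uP_U(u)\,\Phi(P_{XY|U=u}).\tag{19}$$

We use the following *smoothing* twice. Each terminal replaces its input, with probability $t$, by a uniform symbol. A leaf factor $a$ becomes $(1-t)a+t\bar a$, where $\bar a$ is its uniform average. This map sends $\mathcal K_{L_j}$ into its interior. By compactness, for each $t>0$ there is $\eta\in(0,1)$, smaller than $L_1$ and $L_2$, such that smoothing maps $\mathcal W_{L_1+\eta,L_2+\eta}$ into $\mathcal W_{L_1-\eta,L_2-\eta}$. It changes every $W(u|x,y)$ by a factor $1+O(t)$. By (19), it changes $E_\infty$ by $o(1)$ as $t\to0$, uniformly over these protocols.

*Achievability:* By smoothing, it suffices to attain $E_\infty(W)$ for $W\in\mathcal W_{L_1-\eta,L_2-\eta}$. Run $W$ independently on each record, obtaining $u^n$. The terminals compute, respectively,
$$d_1=n|\mathrm{tp}(u^n,x^n)-P_{UX}|,\qquad d_2=n|\mathrm{tp}(u^n,y^n)-P_{UY}|.$$
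Let $T=n^{2/3}+\eta^{-1}\log(1/\delta_n)$. Terminal $j$ draws $N_j$ with density proportional to $e^{-\eta|z|}$ on $[-T,T]$, and announces whether $d_j+N_j\le2T$. The null is accepted if both inequalities hold.

Changing one record changes $d_j$ by at most $1$. Each announcement is therefore $(\eta,O(e^{-\eta T}))$-private for every $u^n$. Composition [10] gives the required privacy for large $n$.

Under the null, $d_1,d_2\le T$ with probability tending to one, so $\alpha_n\to0$. Acceptance implies $d_1,d_2\le3T=o(n)$. Under the alternative, the triples $(U_i,X_i,Y_i)$ are i.i.d. with law $WQ_{XY}$. Sanov's theorem gives $\beta_n\le e^{-nE_\infty(W)+o(n)}$.

*Converse:* Data processing gives
$$(1-\alpha_n)\log(1/\beta_n)\le D(P_M\|Q_M)+\log2 .\tag{20}$$
We bound this divergence in three steps. The first adapts to interaction the coupling method used for one-way communication in [6].

*Step 1: Reduction to single records.* Fix $m$ with $P_M(m)>0$. Let $\mu$ be the law of $(X^n,Y^n)$ given $M=m$, so that $\mu=a_mb_mP_{XY}^n/P_M(m)$. Let $\pi$ have the same $X^n$- and $Y^n$-marginals as $\mu$. Then $\mathbb E_\pi\log(a_mb_m)=\mathbb E_\mu\log(a_mb_m)$. Jensen's inequality gives $\log Q_M(m)\ge\mathbb E_\pi\log(a_mb_m)-D(\pi\|Q^n_{XY})$, and so
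$$\log\frac{P_M(m)}{Q_M(m)}\le D(\pi\|Q_{XY}^n)-D(\mu\|P_{XY}^n).\tag{21}$$

Let $V_i=(Y^{i-1},X_{i+1}^n)$. Let $\mu_{i,v}$ be the law of $(X_i,Y_i)$ given $V_i=v$ under $\mu$, and let $\pi_{i,v}$ attain $\Phi(\mu_{i,v})$. By the form of $\mu$, the conditional law of $Y_i$ given $(X^n,Y^{i-1})$ does not depend on $X^{i-1}$. Thus $\mu(x^n,y^n)=\mu(x^n)\prod_i\mu_{i,v_i}(y_i|x_i)$. Choose
$$\pi(x^n,y^n)=\mu(x^n)\prod_i\pi_{i,v_i}(y_i|x_i).$$
If $(Y^{i-1},X_i^n)$ has the same law under $\pi$ and $\mu$, then so does $(Y^i,X_{i+1}^n)$, because $\pi_{i,v}$ and $\mu_{i,v}$ have equal marginals. By induction, $\pi$ is admissible in (21).

With $C=\sum_iH_\mu(X_i|V_i)-H_\mu(X^n)$, the chain rule gives
$$D(\pi\|Q^n_{XY})=C+\sum_i\mathbb E_\mu D(\pi_{i,V_i}\|Q_{XY}),$$
$$D(\mu\|P^n_{XY})=C+\sum_i\mathbb E_\mu D(\mu_{i,V_i}\|P_{XY}).$$
Subtracting and averaging over $m$, we obtain
$$D(P_M\|Q_M)\le\sum_i\mathbb E\,\Phi(P_{X_iY_i|M,V_i}).\tag{22}$$

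*Step 2: Embedding.* We use the sampling device of [19]. On one input pair $(x,y)$, the first terminal draws and announces $V_i$. It privately draws $X^{i-1}$ given $Y^{i-1}$, and the second terminal privately draws $Y_{i+1}^n$ given $X_{i+1}^n$. All draws follow the null law. The terminals then run the block protocol with $(x,y)$ in position $i$.

This one-record protocol $W_i$ has transcript $(V_i,M)$. It is $(L_1,\delta_n)$-private in $x$ and $(L_2,\delta_n)$-private in $y$. By (19), the $i$-th term in (22) is $E_\infty(W_i)$.

*Step 3: Removal of $\delta_n$.* Fix $t$, and let $\eta$ be as in the smoothing. Discard the nodes of $W_i$ that are never reached. Call $v$ *good* if $a_v$ and $b_v$ lie in the interiors of $\mathcal K_{L_1+\eta}$ and $\mathcal K_{L_2+\eta}$, respectively. The root is good.

Consider a good node $v$ at which the first terminal speaks; the other case is symmetric. Its children $k$ satisfy $\sum_ka_k=a_v$ and $b_k=b_v$. For each bad child, continuity gives $s_k\ge0$ such that the ratio of the maximum to the minimum of $a_k+s_ka_v$ is exactly $e^{L_1+\eta}$. Set $s_k=0$ for good children, and let $s=\sum_ks_k$.

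Modify the protocol as follows. With probability $s_k/(1+s)$, the speaker moves to $k$ regardless of its input. With probability $1/(1+s)$, it follows the original rule. The protocol stops on reaching a bad child.

The new protocol $W_i'$ belongs to $\mathcal W_{L_1+\eta,L_2+\eta}$. Its transcript can be generated from the old transcript without the inputs, so it also retains the $(L_j,\delta_n)$ guarantees.

Every stopped leaf has likelihood ratio exactly $e^{L_j+\eta}$ for some ordered pair of inputs that differ only at terminal $j$. For a fixed such pair, the privacy inequality bounds the probability of these leaves, under the second input, by $\delta_n/(e^{L_j+\eta}-e^{L_j})\le\delta_n/\eta$. Under any other input, their probability is larger by a factor of at most $e^{L_1+L_2+2\eta}$. Summing over pairs, the stopping probability is $O(\delta_n/\eta)$.

Every other leaf is an original leaf, with the same posterior and with no larger probability. Since $\Phi$ is bounded, (19) gives
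$$E_\infty(W_i)\le E_\infty(W_i')+O(\delta_n/\eta).$$
Smoothing $W_i'$ produces a member of $\mathcal W_{L_1,L_2}$. Combine this with (20) and (22), let $n\to\infty$, and then let $t\to0$. ∎
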